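\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal A}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\mathbf a}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dis}{Dis}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Omni}{Omni}
\DeclareMathOperator{\Viol}{Viol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\poly}{poly}
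\DeclareMathOperator{\Var}{Var}

\title{Optimal Reproducible Omniprediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnipredictor is a single probability forecast from which many different decision makers can each read off a near-optimal action. \citet{NR26} showed that sample-optimal omnipredictors can be deterministic. A deterministic predictor can still be arbitrary, however: retraining it on fresh data from the same population may change a large share of its predictions.

We prove that this arbitrariness is never needed for good decisions. We give a black-box transformation of \emph{any} learner that forecasts a binary outcome into one that outputs a deterministic predictor and is \emph{reproducible}: two runs with independent samples and independent coins have mean squared disagreement at most $\delta$, on every distribution. The new predictor is as good as the old one, up to $\eps$, for \emph{every} bounded loss at once. For fixed $\delta$, a learner using $n$ samples becomes one using $O(n)+\widetilde O(\eps^{-2})$ samples, with polynomial overhead in time. This gives reproducible omnipredictors at the optimal rate. The usual route to omniprediction cannot do so: learners that enforce calibration and multiaccuracy can be driven to disagreement essentially $1/8$, the largest value a calibrated learner can have.
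\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Omniprediction.}
A forecast of the probability of an event is often used by many people, each of whom has their own loss function and acts as though the forecast were correct. The forecast is an \emph{omnipredictor} \citep{GKRSW22} if each of them does nearly as well as the best rule in a benchmark class. The general constructions go through multicalibration \citep{HKRR18} or through outcome indistinguishability (OI), which combines a form of calibration with multiaccuracy \citep{GHKRW23}. \citet{OKK25} obtained the optimal sample complexity $\widetilde O(p/\eps^2)$ with randomized predictors, where $p$ measures the complexity of the benchmarks and losses. \citet{NR26} matched this rate with deterministic predictors.

\paragraph{Deterministic versus reproducible predictors.}
Noarov and Roth argue for determinism on the grounds of auditing, reproducibility and trust: what a person is told should not depend on a coin flip. Determinism meets only part of this concern. Their predictor is obtained by fixing the coins during training, or by letting a validation sample choose them. Two hospitals that run the algorithm on independent samples from one population may still give the same patient very different scores.

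We measure this by the disagreement $\E(h(X)-h'(X))^2$ between the outputs $h,h'$ of two independent runs, as in \citet{EGH26}. Small disagreement means that the learner is estimating a fixed function of the population, so that a person's score is hardly affected by who happened to be sampled. For squared loss alone this is easy to arrange by averaging many runs. But averaging can harm a decision maker who thresholds the forecast. Is some arbitrariness the price of serving all decision makers with one forecast?

\begin{center}
\emph{We show that it is not. Every learner can be made deterministic and reproducible,\\ at an arbitrarily small cost to every decision maker.}
\end{center}

\subsection{Our results}
Outcomes are binary. In this summary, forecasts lie on a grid of size $\poly(1/\eps)$ and $\widetilde O$ hides logarithmic factors. A learner is \emph{$\delta$-reproducible} if its disagreement is at most $\delta$ on every distribution. The two runs share no randomness.

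\begin{enumerate}[leftmargin=2em,label=\textbf{\arabic*.}]
\item \emph{Every Learner Can Be Made Reproducible (Theorem~\ref{thm:main}).}
Given any learner that uses $n$ samples and outputs a possibly randomized predictor, we construct a $\delta$-reproducible learner that uses
\[
O(n/\delta^{5})+\poly(1/\delta)\cdot\widetilde O(1/\eps^2)
\]
samples and outputs a deterministic predictor. Simultaneously for all bounded losses, best responding to it costs at most $\eps$ more than best responding to the original learner. There is no assumption on the learner or the distribution. The extra running time is $\poly(1/\eps)\exp(\poly(1/\delta))$.

\item \emph{Optimal Reproducible Omniprediction (Corollary~\ref{cor:omni}).}
Every omniprediction guarantee therefore has a reproducible version. In particular, if the loss-derived class has pseudo-dimension $p$, then $\widetilde O(p/\eps^2)$ samples suffice for each fixed $\delta$. This rate is optimal even without reproducibility.

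\item \emph{Reproducible One-Sided Outcome Indistinguishability (Theorem~\ref{thm:anchor}).}
The main tool is a reproducible learner that ensures $\E[a(X,h(X))(Y-h(X))]\le\eps$ for a finite family of Lipschitz tests $a(x,v)$ that are \emph{nonincreasing} in $v$. Its sample size is logarithmic in the number of tests. Such tests include multiaccuracy and detect overconfidence.

\item \emph{Limits (Theorem~\ref{thm:calibration} and Proposition~\ref{prop:overhead}).}
Adding the single increasing test $2v-1$ makes reproducibility impossible. A learner that passes it and is multiaccurate for thresholds on $N$ points either uses $\Omega(N)$ samples or has worst-case disagreement $1/8-O(\eps)$. So the transformation cannot preserve both calibration and multiaccuracy. We also show that a factor $\Omega(1/\delta)$ in the sample size is necessary.
\end{enumerate}

We do not determine the best exponent of $\delta$, and we leave open whether the running time can be polynomial in $1/\delta$.

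\subsection{Technical overview}

Every decision problem with a binary outcome is a mixture of threshold problems, in which one acts when the forecast is at least $\theta$. A single threshold is easy to handle, since shrinking all forecasts toward $\theta$ preserves the decisions and removes the disagreement. The difficulty is to handle all thresholds together.

\paragraph{A one-point obstruction.}
Suppose there is one context, and the given learner outputs $0$ or $1$ according to a fair coin. A reproducible rule that pools many runs without looking at labels must concentrate near some value $v$. If $v\ge1/2$ and the label is always $0$, then a decision maker with threshold $1/4$ now errs almost always, instead of half the time. The case $v<1/2$ is symmetric. So means, medians and votes all fail, and the pooling rule has to be learned.

\paragraph{A first attempt: recalibrate the ensemble.}
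The standard repair is to learn a predictor that is calibrated, and multiaccurate with respect to the decisions of the ensemble. It is then at least as good as the ensemble at every threshold. But this repair brings the arbitrariness back. Theorem~\ref{thm:calibration} shows that this happens for every algorithm with these guarantees, unless its sample size is linear in the number of thresholds.

\paragraph{Our solution.}
Only one direction of calibration is needed. A decision maker who switches to a new forecast must be protected against its overconfidence. Underconfidence means only that the switch pays more than promised. The two directions also behave differently: correcting underconfidence spreads predictions apart and amplifies small differences, while correcting overconfidence is a contraction. We run the given learner several times, let $Q$ be the mixture of the outputs, and proceed in three steps.

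\begin{enumerate}[leftmargin=2em,label=(\arabic*)]
\item \emph{Learning an anchor} (Section~\ref{sec:anchor}). We consider all predictors built by contractive corrections and convex combinations, and charge each for its expected number of corrections. The penalized squared loss is strongly convex on this class, so near-minimizers agree. The class is closed under corrections, so near-minimizers pass all the one-sided tests. Since corrections are contractions, its statistical complexity grows only linearly with the charge. This yields a reproducible \emph{anchor} $g$, whose accuracy depends on $\delta$ but not on $\eps$.

\item \emph{Pulling the ensemble toward the anchor} (Section~\ref{sec:pull}). We move each forecast of $Q$ close to $g$, but place a barrier at any threshold where the moves would do harm. Forecasts that meet a barrier stay put. This protects every threshold to accuracy $\eps$. The event of meeting a barrier is itself a one-sided test, so it is rare.

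\item \emph{Rounding} (Section~\ref{sec:round}). We remove the remaining randomness using the confidence intervals and rounding cells of \citet{NR26}. Moving a forecast toward the true conditional mean harms no threshold, so the intervals can be imposed after learning. We also show that their endpoints are reproducible.
\end{enumerate}

\subsection{Additional Related Work}

\paragraph{Deterministic predictors.}
\citet{GT25} give sample-optimal deterministic omnipredictors for proper losses. Their method merges classifiers according to the labels in regions of disagreement, and our barriers are in a similar spirit. \citet{O26} obtains deterministic multicalibration with an ERM oracle, and \citet{LNR26} determine the cost of determinism for calibrated multiaccuracy. These guarantees concern a single run. \citet{CGK26} show that omniprediction does not imply calibration or multiaccuracy, whereas loss OI is equivalent to a form of calibrated multiaccuracy. Our results show that this difference matters for reproducibility.

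\paragraph{Agreement and ensembling.}
Disagreement among equally good models is known as predictive multiplicity \citep{MCU20}. \citet{RTW23} reconcile two given models using further data. The closest work to ours is \citet{EGH26}, who bound the disagreement of independent runs that optimize one strongly convex loss, by comparing both runs with their midpoint. Lemma~\ref{lem:programs}(ii) is their argument. We need to preserve all losses at once, including discontinuous ones. \citet{B96} observed that bagging helps squared loss but can hurt classification, and \citet{RG10} showed that averages of distinct calibrated forecasts are underconfident.

\paragraph{Replicability.}
Replicable algorithms \citep{ILPS22}, and their approximate variants \citep{HIY25}, make two runs agree by giving them a shared random seed. The prediction may then depend heavily on that seed, which our definition rules out. \citet{CMY23} use a fixed-point theorem to find hard distributions for learners without a shared seed, and the proof of Theorem~\ref{thm:calibration} follows this strategy.

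\paragraph{Calibration from loss minimization.}
\citet{BGHKN24} derive multicalibration from loss minimization over networks that have room for one more update of \citet{HKRR18}. We use the same principle, restricted to contractive updates so that the class can be convex and still learnable. Our complexity bound removes one layer at a time, as in \citet{GRS18}.

\section{Setting and definitions}\label{sec:setting}

\subsection{Predictors and reproducibility}

Let $P$ be a distribution of $(X,Y)\in\calX\times\{0,1\}$, where $\calX\subseteq[0,1]^d$. Write $\mu(x)=\E[Y\mid X=x]$, $p_x=\Prob(X=x)$ and $\|f\|^2=\E f(X)^2$. A \emph{randomized predictor} on a finite grid $\Lambda\subseteq[0,1]$ assigns to each $x$ a distribution $Q_x$ on $\Lambda$. Its \emph{forecast} is $V\sim Q_X$, drawn independently of $Y$ given $X$. A deterministic predictor is the point-mass case. A \emph{learner} maps an i.i.d.\ sample and private coins to a predictor. All maps are assumed measurable, and $C$ denotes a universal constant that may change from line to line. We write $\clip_{[a,b]}$ for projection onto $[a,b]$.

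\begin{definition}[Reproducibility]
Let $\calA$ be a learner that outputs deterministic predictors. Its \emph{disagreement} is $\Dis_P(\calA)=\E\|h-h'\|^2$, where $h,h'$ come from runs with independent samples and independent coins. It is \emph{$\delta$-reproducible} if $\Dis_P(\calA)\le\delta$ for every $P$.
\end{definition}

Equivalently, $\E\|h-\bar h_P\|^2\le\delta/2$, where $\bar h_P(x)=\E h(x)$ depends only on the learner and the population.

\subsection{Losses and thresholds}

A \emph{loss} is a function $\ell(\cdot,y)\in[0,1]$ on any set of actions, together with a fixed choice $k_\ell(v)$ of optimal action against a Bernoulli$(v)$ outcome for each $v\in[0,1]$. Define
\[
R_\ell(Q)=\E\,\ell(k_\ell(V),Y),\qquad
\Reg(\widetilde Q;Q)=\sup_\ell\bigl(R_\ell(\widetilde Q)-R_\ell(Q)\bigr),
\]
where the supremum is over \emph{all} losses. The omniprediction error for a loss class $\calL$ and a benchmark class $\calH$ is
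\[
\Omni(Q)=\sup_{\ell\in\calL}\Bigl(R_\ell(Q)-\inf_{f\in\calH}\E\,\ell(f(X),Y)\Bigr)_+ .
\]
It is convex under mixtures of predictors, and $\Omni(\widetilde Q)\le\Omni(Q)+\Reg(\widetilde Q;Q)$. For predictors on $\Lambda$, define the threshold costs and their largest increase by
\[
D_\theta(Q)=\E[(\theta-Y)\one\{V\ge\theta\}],\qquad
D(\widetilde Q;Q)=\max_{\theta\in\Lambda}\bigl(D_\theta(\widetilde Q)-D_\theta(Q)\bigr)_+ .
\]
The next lemma is a grid version of the threshold decomposition of proper losses \citep{S89,KLST23}.

\begin{lemma}[Thresholds control all losses]\label{lem:thresholds}
If $\Lambda$ contains $0$ and $1$ and has gaps at most $\alpha$, then $\Reg(\widetilde Q;Q)\le2D(\widetilde Q;Q)+2\alpha$.
\end{lemma}

\begin{proof}
Write $\Lambda=\{v_0<v_1<\cdots\}$ and fix $\ell$. Extend $F_j(y)=\ell(k_\ell(v_j),y)-\ell(k_\ell(v_{j-1}),y)$ affinely to $y\in[0,1]$. Optimality gives $F_j(v_{j-1})\ge0\ge F_j(v_j)$. Hence $F_j(y)=\lambda_j(\theta_j-y)$ with $\lambda_j\ge0$ and $\theta_j\in[v_{j-1},v_j]$. The sum $\sum_j\lambda_j=\sum_j(F_j(0)-F_j(1))$ telescopes and is at most $2$. If $W$ is the forecast of $\widetilde Q$, then
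\[
R_\ell(\widetilde Q)-R_\ell(Q)
=\sum_j\lambda_j\,\E\bigl[(\theta_j-Y)(\one\{W\ge v_j\}-\one\{V\ge v_j\})\bigr].
\]
Replacing $\theta_j$ by $v_j$ changes each expectation by at most $\alpha$.
\end{proof}

We use standard concentration tools \citep{BLM13}. In particular, the maximum of $N$ centered variables that are sub-Gaussian with variance proxy $s^2$ has expectation at most $s\sqrt{2\log N}$. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{M90}, the empirical distribution function of $m$ i.i.d.\ real variables has expected uniform error at most $2/\sqrt m$.

\section{Learning an anchor from one-sided tests}\label{sec:anchor}

Fix $\eta\in(0,1/2]$. A test $a:\calX\times[0,1]\to[-1,1]$ is \emph{admissible} if every $a(x,\cdot)$ is nonincreasing and $(1/\eta)$-Lipschitz. A \emph{test system} is a family $\ba=(a_t)$ of admissible tests, indexed by a fixed finite set. Define
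\[
\Viol(g;\ba)=\max_t\bigl(\E[a_t(X,g(X))(Y-g(X))]\bigr)_+,\qquad
\dist(\ba,\ba')=\max_t\E\sup_v|a_t(X,v)-a'_t(X,v)|.
\]
Our tests will later be learned from data, so the theorem allows the two runs to use different systems.

\begin{theorem}[Reproducible one-sided outcome indistinguishability]\label{thm:anchor}
There is an algorithm that takes a system $\ba$ with at most $N$ distinct tests and $m=\lceil2\eta^{-8}\log(N+1)\rceil$ samples, and outputs a deterministic $g:\calX\to[0,1]$ such that for every $P$:
\begin{enumerate}[label=(\roman*)]
\item $\E\Viol(g;\ba)\le8\eta$;
\item if $g'$ is its output on another such system $\ba'$ and an independent sample, then
\[
\E\|g-g'\|^2\le C\bigl(\eta^2+\dist(\ba,\ba')/\eta\bigr).
\]
\end{enumerate}
Training and evaluation take $\exp(\poly(m))$ arithmetic operations and test evaluations.
\end{theorem}

The \emph{correction} for test $t$ is
\[
\varphi_t(x,v)=\clip_{[0,1]}\bigl(v+\eta\,a_t(x,v)\bigr).
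\]
Admissibility makes $\varphi_t(x,\cdot)$ $1$-Lipschitz. This is the only place where the direction of monotonicity is used.

A \emph{program} $\pi$ has an output $h_\pi^\ba:\calX\to[0,1]$ and a cost $c(\pi)$. It is built by finitely many uses of three rules.
\begin{itemize}
\item The \emph{leaf} has output $1/2$ and cost $0$.
\item The \emph{step} $t\circ\pi$ has output $\varphi_t(x,h_\pi^\ba(x))$ and cost $c(\pi)+1$.
\item For convex weights $\lambda_i$, the \emph{mixture} $\sum_i\lambda_i\pi_i$ has output $\sum_i\lambda_ih^\ba_{\pi_i}$ and cost $\sum_i\lambda_ic(\pi_i)$.
\end{itemize}
Programs refer only to indices, so one program can be run with different systems. Let
\[
\Phi_\ba(\pi)=\E(h_\pi^\ba(X)-Y)^2+\eta^2c(\pi),\qquad
\gap_\ba(\pi)=\Phi_\ba(\pi)-\inf\Phi_\ba,
\]
and let $\widehat\Phi_\ba$ be the empirical version. The algorithm outputs $g=h_{\widehat\pi}^\ba$ for a program with $\widehat\Phi_\ba(\widehat\pi)\le\inf\widehat\Phi_\ba+\eta^2$.

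Call $\pi$ \emph{cheap} if $c(\pi)\le\eta^{-2}$. The leaf has value $1/4$ under both objectives. So $\widehat\pi$ is cheap, and both infima may be restricted to cheap programs.

\begin{lemma}[Near-minimizers pass the tests and agree]\label{lem:programs}
For all programs $\pi,\pi'$ and systems $\ba,\ba'$:
\begin{enumerate}[label=(\roman*)]
\item $\Viol(h^\ba_\pi;\ba)\le\eta+\gap_\ba(\pi)/(2\eta)$;
\item $\|h^\ba_\pi-h^\ba_{\pi'}\|^2\le2\gap_\ba(\pi)+2\gap_\ba(\pi')$;
\item $\E|h^\ba_\pi(X)-h^{\ba'}_\pi(X)|\le\eta\,c(\pi)\dist(\ba,\ba')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Clipping does not increase the distance to $Y$, so
\[
(\varphi_t(X,v)-Y)^2\le(v-Y)^2-2\eta\,a_t(X,v)(Y-v)+\eta^2.
\]
With $h=h^\ba_\pi$, this gives
\[
\inf\Phi_\ba\le\Phi_\ba(t\circ\pi)\le\Phi_\ba(\pi)-2\eta\,\E[a_t(X,h(X))(Y-h(X))]+2\eta^2,
\]
which rearranges to the claim.

(ii) The equal mixture of $\pi$ and $\pi'$ has objective value $\frac12\Phi_\ba(\pi)+\frac12\Phi_\ba(\pi')-\frac14\|h^\ba_\pi-h^\ba_{\pi'}\|^2$. This is at least $\inf\Phi_\ba$.

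(iii) Use induction on the program. The claim holds for the leaf and passes to mixtures by the triangle inequality. Since corrections are $1$-Lipschitz, a step increases the left side by at most $\eta\dist(\ba,\ba')$.
\end{proof}

The class of programs has unbounded depth and width. The next lemma shows that its cheap members nevertheless generalize.

\begin{lemma}[Complexity is linear in cost]\label{lem:complexity}
Let $\xi=\sqrt{2\log(N+1)/m}$. For any $x_1,\dots,x_m$ and independent uniform signs $\sigma_i$,
\[
\E\sup_\pi\Bigl[\frac1m\sum_i\sigma_ih^\ba_\pi(x_i)-\xi c(\pi)\Bigr]\le\xi .
\]
Consequently $\E\gap_\ba(\widehat\pi)\le13\eta^2$.
\end{lemma}

\begin{proof}
We use the contraction inequality with an offset \citep{MZ03}: for $1$-Lipschitz $\psi_i$, bounded $z_i$, and any $r$ bounded above,
\begin{equation}\label{eq:contraction}
\E\sup_\pi\Bigl[\frac1m\sum_i\sigma_i\psi_i(z_i(\pi))+r(\pi)\Bigr]\le
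\E\sup_\pi\Bigl[\frac1m\sum_i\sigma_iz_i(\pi)+r(\pi)\Bigr].
\end{equation}

The \emph{height} of a program is the largest number of steps on a path from its root to a leaf. Let $A_j$ be the supremum in the lemma restricted to height at most $j$, so that $\E A_0=0$. For each distinct test, let
\[
B_t=\sup_{\pi\text{ of height}\le j}\Bigl[\frac1m\sum_i\sigma_i\varphi_t(x_i,h^\ba_\pi(x_i))-\xi c(\pi)\Bigr].
\]
The expression in the lemma is affine under mixtures. Hence $A_{j+1}=\max\{A_0,\max_t(B_t-\xi)\}$. By \eqref{eq:contraction}, $\E B_t\le\E A_j$.

Flipping one sign changes $A_0$ or $B_t$ by at most $2/m$. By the bounded differences inequality, each is sub-Gaussian about its mean with variance proxy $1/m$. There are at most $N+1$ of them, so
\[
\E A_{j+1}\le\max\{0,\E A_j-\xi\}+\xi .
\]
Induction gives $\E A_j\le\xi$ for all $j$, and monotone convergence proves the first claim.

The map $v\mapsto(v-y)^2/2$ is $1$-Lipschitz on $[0,1]$. For either choice of sign, symmetrization and \eqref{eq:contraction} give
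\[
\E\sup_\pi\bigl[\pm(\Phi_\ba-\widehat\Phi_\ba)(\pi)-4\xi c(\pi)\bigr]
\le2\,\E\sup_\pi\Bigl[\frac1m\sum_i\sigma_i(h^\ba_\pi(X_i)-Y_i)^2-2\xi c(\pi)\Bigr]\le4\xi .
\]
Both suprema on the left are nonnegative because of the leaf. Since $\xi\le\eta^4$,
\[
\E\sup_{\pi\text{ cheap}}|\Phi_\ba(\pi)-\widehat\Phi_\ba(\pi)|\le8\xi+4\xi\eta^{-2}\le6\eta^2 .
\]
The gap of $\widehat\pi$ is at most twice this deviation plus $\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
Part (i) follows from Lemmas~\ref{lem:programs}(i) and~\ref{lem:complexity}.

For part (ii), let $\beta=\dist(\ba,\ba')$ and let $\pi,\pi'$ be the two selected programs. By Lemma~\ref{lem:programs}(iii), the outputs of a cheap program under the two systems differ by at most $\beta/\eta$ in mean absolute value. Therefore $\|h^\ba_{\pi'}-g'\|^2\le\beta/\eta$, and $|\Phi_\ba-\Phi_{\ba'}|\le2\beta/\eta$ on cheap programs. It follows that $\gap_\ba(\pi')\le\gap_{\ba'}(\pi')+4\beta/\eta$. Lemma~\ref{lem:programs}(ii) now gives
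\[
\|g-g'\|^2\le2\|h^\ba_\pi-h^\ba_{\pi'}\|^2+2\beta/\eta
\le4\gap_\ba(\pi)+4\gap_{\ba'}(\pi')+18\beta/\eta .
\]
Take expectations and apply Lemma~\ref{lem:complexity}. Appendix~\ref{app:time} proves the time bound.
\end{proof}

\section{Pulling a randomized predictor toward the anchor}\label{sec:pull}

Fix an integer $\kappa\ge2$ and let $w=1/\kappa$. Assume that $\Lambda$ contains the coarse grid $\Gamma=\{0,w,\dots,1\}$, and let $L=\lceil\log|\Lambda|\rceil$.

A randomized predictor $Q$ on $\Lambda$ determines a test system $\ba^Q$. Its indices are pairs $(T,b)$, where $T:\Gamma\to\Lambda\cup\{\infty\}$ is nondecreasing and $b\in\{0,1\}$. For $u\in\Gamma$ set
\begin{equation}\label{eq:tests}
a^Q_{T,b}(x,u)=Q_x\bigl(\{v:v\ge T(u)\}\bigr)-b,
\end{equation}
and interpolate linearly in $u$. These tests are nonincreasing and $\kappa$-Lipschitz, so they are admissible when $\eta\le w$.

\begin{proposition}[Moving forecasts without harming any threshold]\label{prop:pull}
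Given $Q$, a function $g:\calX\to[0,1]$ and $n_2$ fresh samples, one can construct a randomized predictor $\widetilde Q$ on $\Lambda$, with forecast $W$, such that
\[
\E D(\widetilde Q;Q)\le C\sqrt{\frac L{n_2}},\qquad
\E(W-g(X))^2\le9w^2+\frac2w\left(\Viol(g;\ba^Q)+C\sqrt{\frac{\kappa L}{n_2}}\right).
\]
\end{proposition}

The quality of the anchor enters only the second bound. This is why a coarse anchor suffices even when $\eps$ is tiny.

\begin{proof}
\emph{Construction.} Let $V$ be the forecast of $Q$. Let $U\in\Gamma$ be the mean-preserving random rounding of $g(X)$ to an adjacent grid point. Given $X$, the variables $U,V,Y$ are independent. For sets of \emph{barriers} $\Theta^+,\Theta^-\subseteq\Lambda$, define the events
\[
E^+=\{U+2w<\theta\le V\text{ for some }\theta\in\Theta^+\},\qquad
E^-=\{V<\theta\le U-2w\text{ for some }\theta\in\Theta^-\}.
\]
Set $W=V$ on $E^+\cup E^-$, and $W=\clip_{[U-2w,U+2w]}(V)$ otherwise. Then $W\in\Lambda$. The forecast crosses $\theta$ downward or upward on the respective events
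\[
B^+_\theta=\{U+2w<\theta\le V\}\setminus E^+,\qquad
B^-_\theta=\{V<\theta\le U-2w\}\setminus E^- .
\]
Hence
\begin{equation}\label{eq:harm}
D_\theta(\widetilde Q)-D_\theta(Q)=\E[(Y-\theta)\one_{B^+_\theta}]+\E[(\theta-Y)\one_{B^-_\theta}].
\end{equation}

Attach independent draws of $U$ and $V$ to each sample, and write $\widehat\E$ for the empirical mean. Start with no barriers. While some $\theta\in\Lambda$ has $\widehat\E[(Y-\theta)\one_{B^+_\theta}]>0$, add it to $\Theta^+$. Likewise, while some $\theta$ has $\widehat\E[(\theta-Y)\one_{B^-_\theta}]>0$, add it to $\Theta^-$. Adding $\theta$ empties the corresponding event for good, so each loop ends within $|\Lambda|$ rounds.

\emph{No threshold is harmed.} At termination, the empirical versions of both terms in \eqref{eq:harm} are nonpositive. If $\theta\notin\Theta^+$, let $\theta_1<\theta<\theta_2$ be its nearest neighbors in $\Theta^+\cup\{\pm\infty\}$. Then
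\[
B^+_\theta=\{\theta_1\le U+2w<\theta\le V<\theta_2\}.
\]
In the same way, $B^-_\theta$ is empty or has the form $\{\theta_1\le V<\theta\le U-2w<\theta_2\}$. So the nonzero integrands in \eqref{eq:harm} come from a fixed family of at most $2(|\Lambda|+1)^3$ bounded functions. The expected largest deviation between empirical and true means over this family is at most $C\sqrt{L/n_2}$. This proves the first bound.

\emph{Few forecasts are blocked.} Let $\theta^{(1)},\theta^{(2)},\dots$ be the elements of $\Theta^+$ in the order added. Let $B^{(i)}$ be the event $B^+_{\theta^{(i)}}$ just before $\theta^{(i)}$ was added. These events partition $E^+$, and $\widehat\E[(Y-\theta^{(i)})\one_{B^{(i)}}]>0$. On $B^{(i)}$ we have $\theta^{(i)}>U+2w\ge g(X)+w$. Summing over $i$, and arguing symmetrically for $\Theta^-$, we get
\begin{equation}\label{eq:blocked}
\widehat\E[(Y-g(X)-w)\one_{E^+}]\ge0,\qquad
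\widehat\E[(g(X)-Y-w)\one_{E^-}]\ge0 .
\end{equation}
Now $E^+=\{V\ge T^+(U)\}$ and $E^-=\{V<T^-(U)\}$, where
\[
T^+(u)=\min\{\theta\in\Theta^+:\theta>u+2w\},\qquad
T^-(u)=\max\{\theta\in\Theta^-:\theta\le u-2w\},
\]
with $\min\emptyset=\infty$ and $\max\emptyset=0$. Both maps are nondecreasing. There are at most $(|\Lambda|+1)^{\kappa+1}$ such maps, so \eqref{eq:blocked} holds for true means up to an error $Z$ with $\E Z\le C\sqrt{\kappa L/n_2}$.

Averaging over $U$ is exactly the interpolation in \eqref{eq:tests}. Thus
\[
\Prob(E^+\mid X)=a^Q_{T^+,0}(X,g(X)),\qquad
\Prob(E^-\mid X)=-a^Q_{T^-,1}(X,g(X)).
\]
By conditional independence, $\E[(Y-g(X))\one_{E^+}]$ and $\E[(g(X)-Y)\one_{E^-}]$ are both at most $\Viol(g;\ba^Q)$. Therefore
\[
w\,\Prob(E^\pm)\le\Viol(g;\ba^Q)+Z .
\]
Outside $E^+\cup E^-$ we have $|W-g(X)|\le3w$, and always $|W-g(X)|\le1$. The second bound follows.
\end{proof}

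\section{Rounding without losing agreement}\label{sec:round}

This step adapts the intervals and lexicographic cells of \citet[Sections~4--6]{NR26}. Assume that $\Lambda$ contains $0$ and $1$ and has gaps at most $\alpha$. Write $\lfloor z\rfloor_\Lambda$ for the largest grid point that is at most $z$.

Fix an integer $J\ge2$ and draw $n_3$ fresh samples. Let $N_x$ be the number of occurrences of $x$, and let $\widehat\mu_x$ be their mean label, taken to be $1/2$ if $N_x=0$. Set
\[
r_x=\sqrt{J/(N_x+1)},\qquad l_x=\max\{0,\widehat\mu_x-r_x\},\qquad u_x=\min\{1,\widehat\mu_x+r_x\}.
\]
Order $\calX$ lexicographically. The \emph{cells} are the observed contexts, as singletons, and the gaps that they leave. Give each cell an independent uniform seed. For $x$ in a cell, let $W_x$ be the quantile of $\widetilde Q_x$ at that seed, and output
\[
h(x)=\clip_{[\lfloor l_x\rfloor_\Lambda,\lfloor u_x\rfloor_\Lambda]}(W_x).
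\]

\begin{proposition}[Black-box rounding]\label{prop:round}
For any randomized predictor $\widetilde Q$ on $\Lambda$, the deterministic predictor $h$ satisfies
\[
\E D(h;\widetilde Q)\le C\sqrt{JL/n_3}+2n_3e^{-J}.
\]
Let $h'$ come from an independent execution on $\widetilde Q'$, and let $W,W'$ be forecasts of $\widetilde Q,\widetilde Q'$ that are independent given $X$. Then
\[
\E\|h-h'\|^2\le C\bigl(\E(W-W')^2+1/J+\alpha^2\bigr).
\]
\end{proposition}

\begin{proof}
Condition on the sampled contexts. By Hoeffding's inequality, an observed atom has $\mu(x)\notin[l_x,u_x]$ with probability at most $2e^{-J}$. Unobserved contexts have the interval $[0,1]$. So, except with probability $2n_3e^{-J}$, the intervals contain $\mu(x)$ for almost every $x$. Since $D\le1$, it suffices to work on this event.

\emph{Clipping helps.} Fix $\theta\in\Lambda$. Context $x$ contributes $(\theta-\mu(x))\one\{v\ge\theta\}$ to $D_\theta$ when its forecast is $v$. If clipping raises $v$ across $\theta$, then $\theta\le l_x\le\mu(x)$ and a nonpositive term is added. If clipping lowers $v$ across $\theta$, then $\theta>\lfloor u_x\rfloor_\Lambda$. In that case $\theta>u_x\ge\mu(x)$ and a positive term is removed. Thus the mean of $D_\theta(h)$ over the seeds is at most $D_\theta(\widetilde Q)$.

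\emph{The seeds matter little.} Given the sample, $D_\theta(h)$ is a sum of independent contributions from the cells. The contribution of a singleton $\{x\}$ depends on its seed only if $l_x<\theta\le u_x$, so its range is at most $2p_xr_x$. The contribution of a gap $G$ has range at most $\Prob(X\in G)$. The binomial bound $\E[1/(N_x+1)]\le1/(n_3p_x)$ gives
\[
\E\sum_xp_x^2r_x^2\le J/n_3 .
\]
Two fresh contexts in the same gap are adjacent among all $n_3+2$ contexts when ties are broken at random. By exchangeability,
\[
\E\sum_G\Prob(X\in G)^2\le2/(n_3+2).
\]
So the expected sum of squared ranges is at most $5J/n_3$. Hoeffding's lemma, the maximal inequality over $\theta\in\Lambda$ and Jensen's inequality give the first claim.

\emph{The intervals are reproducible.} Fix $x$, and delete one sample at $x$. If $N_x<J$, the interval is $[0,1]$ both before and after. If $N_x\ge J$, then $\widehat\mu_x$ changes by at most $1/N_x$, and $r_x$ changes by at most $\sqrt J/(2N_x^{3/2})\le1/(2N_x)$. Deleting any other sample has no effect. The Efron--Stein inequality gives
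\[
\Var(l_x),\ \Var(u_x)\le\E\Bigl[N_x\cdot\frac9{4N_x^2}\one\{N_x\ge J\}\Bigr]\le\frac9{4J}.
\]
Finally,
\[
|h(x)-h'(x)|\le|W_x-W'_x|+|l_x-l'_x|+|u_x-u'_x|+2\alpha,
\]
where $W_x\sim\widetilde Q_x$ and $W'_x\sim\widetilde Q'_x$ are independent. Square and take expectations.
\end{proof}

\section{Assembling the reproducible learner}\label{sec:main}

Let $\calA$ be a learner that uses $n$ samples and outputs randomized predictors on a fixed finite set $\Lambda_0\subseteq[0,1]$. Let $C_0$ be a large universal constant.

\medskip\noindent\textbf{Algorithm 1. Mix, anchor, pull and round}
\begin{enumerate}[leftmargin=2.5em]
\item Set $\kappa=\lceil C_0/\sqrt\delta\rceil$, $w=1/\kappa$ and $\eta=w^3$. Let $1/\alpha$ be the least multiple of $\kappa^4$ that is at least $C_0/\eps$. Set $\Lambda=\Lambda_0\cup\{0,\alpha,\dots,1\}$ and $L=\lceil\log|\Lambda|\rceil$. Each step below uses fresh samples.
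\item Run $\calA$ independently $M=\kappa^{10}$ times. Let $Q$ be the uniform mixture of the outputs.
\item Draw $\kappa^{12}$ contexts and one forecast of $Q$ at each. Let $\Lambda_1$ consist of these forecasts and $\infty$. Let $\iota(\theta)$ be the least element of $\Lambda_1$ that is at least $\theta$. Define the system $\ba$ by $a_{T,b}=a^Q_{\iota\circ T,b}$.
\item Learn an anchor $g$ for $\ba$ by Theorem~\ref{thm:anchor}, with $N=2(\kappa^{12}+1)^{\kappa+1}$.
\item Obtain $\widetilde Q$ from $Q$ and $g$ by Proposition~\ref{prop:pull}, with $n_2=L/\alpha^2$.
\item Round $\widetilde Q$ by Proposition~\ref{prop:round}, with $J=\kappa^2+6L$ and $n_3=JL/\alpha^2$. Output the result $h$.
\end{enumerate}

Step 3 makes the number of distinct tests, and hence the cost of finding the anchor, independent of $\eps$.

\begin{theorem}[Every learner can be made deterministic and reproducible]\label{thm:main}
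For every learner $\calA$ as above and all $\eps,\delta\in(0,1/2)$, Algorithm 1 uses at most
\[
\frac{Cn}{\delta^5}+\poly(1/\delta)\,\frac{\log^2(|\Lambda_0|/\eps)}{\eps^2}
\]
samples, outputs a deterministic predictor $h$, and is $\delta$-reproducible. For every $P$,
\[
\E\Reg(h;Q)\le\eps,
\]
where $Q$ is the mixture of the $M$ runs of $\calA$. In particular, for every loss, the expected risk of $h$ exceeds that of one run of $\calA$ by at most $\eps$.

Apart from the $M=O(\delta^{-5})$ calls to $\calA$, training and evaluation use $\poly(|\Lambda_0|,1/\eps,d)\exp(\poly(1/\delta))$ arithmetic operations and evaluations of the predictors returned by $\calA$.
\end{theorem}

\begin{proof}
\emph{Losses.} We have $L\le J$ and $e^{-J/2}\le e^{-3L}\le\alpha^3$. Hence $2n_3e^{-J}\le2J^2e^{-J/2}\alpha\le5\alpha$. Propositions~\ref{prop:pull} and~\ref{prop:round} give
\[
\E D(h;Q)\le\E D(h;\widetilde Q)+\E D(\widetilde Q;Q)\le C\alpha .
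\]
By Lemma~\ref{lem:thresholds}, $\E\Reg(h;Q)\le C\alpha$. This is at most $\eps$ for large $C_0$.

\emph{The tests are reproducible.} Let $\overline Q_x=\E Q_x$, which depends only on $\calA$ and $P$. Fix $x$, and draw one forecast at $x$ from each of the $M$ outputs. These forecasts are i.i.d.\ with law $\overline Q_x$. Given the outputs, their empirical distribution has mean $Q_x$. By Jensen's inequality and DKW,
\[
\E\max_\theta\bigl|Q_x([\theta,1])-\overline Q_x([\theta,1])\bigr|\le2/\sqrt M=2w^5 .
\]
Hence $\E\dist(\ba^Q,\ba^{\overline Q})\le2w^5$.

No forecast drawn in step 3 lies in an interval $[\theta,\iota(\theta))$. By DKW, the largest probability of such an interval under the forecast $V$ of $Q$ has expectation at most $4w^6$. The difference of two interpolated tests is largest at a point of $\Gamma$, so
\[
\E\dist(\ba,\ba^Q)\le\E\max_T\sum_{u\in\Gamma}\Prob\bigl(T(u)\le V<\iota(T(u))\bigr)\le4(\kappa+1)w^6\le8w^5 .
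\]
Let primes denote a second, independent run of Algorithm 1. The triangle inequality gives $\E\dist(\ba,\ba')\le20w^5$.

\emph{The output is reproducible.} Apply Theorem~\ref{thm:anchor} conditionally on the two systems. Since $\eta=w^3$,
\[
\E\|g-g'\|^2\le Cw^2,\qquad
\E\Viol(g;\ba^Q)\le\E\Viol(g;\ba)+\E\dist(\ba,\ba^Q)\le16w^3 .
\]
Also $\sqrt{\kappa L/n_2}=\alpha\sqrt\kappa\le w^3$. Proposition~\ref{prop:pull} then gives $\E(W-g(X))^2\le Cw^2$, and likewise for the second run. Therefore $\E(W-W')^2\le Cw^2$. Since $1/J\le w^2$ and $\alpha\le w$, Proposition~\ref{prop:round} gives $\E\|h-h'\|^2\le Cw^2$. This is at most $\delta$ for large $C_0$.

\emph{Resources.} Step 2 uses $\kappa^{10}n$ samples, and steps 3 and 4 use $\poly(\kappa)$. Steps 5 and 6 use $O((\kappa^2+L)L/\alpha^2)$, where $1/\alpha\le\kappa^4+C_0/\eps$. This gives the sample bound. Training or evaluating the anchor takes $\exp(\poly(\kappa))$ operations and test evaluations. Everything else takes a number of operations and predictor evaluations that is polynomial in $|\Lambda|$, $\kappa$ and $d$.
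\end{proof}

\section{Omniprediction and the limits of reproducibility}

\subsection{Omniprediction at the optimal rate}

Write $\Delta\calL\circ\calH=\{x\mapsto\ell(f(x),1)-\ell(f(x),0):\ell\in\calL,\ f\in\calH\}$. As in \citet{NR26}, actions and benchmarks in this subsection take values in $[0,1]$.

\begin{corollary}[Optimal reproducible omniprediction]\label{cor:omni}
On every distribution, the expected omniprediction error of Algorithm 1 exceeds that of $\calA$ by at most $\eps$. In particular, suppose that $\Delta\calL\circ\calH$ has pseudo-dimension at most $p$, where $p\ge1$. Then there is a $\delta$-reproducible learner that uses
\[
\poly(1/\delta)\cdot\widetilde O(p/\eps^2)
\]
samples and outputs a deterministic predictor with $\E\Omni(h)\le\eps$ for every $P$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}, because $\Omni(h)\le\Omni(Q)+\Reg(h;Q)$ and $\Omni$ is convex under mixtures.

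For the second, we use the randomized guarantee of \citet{OKK25} in the form given by \citet[Lemmas~8.1 and~8.6, with every interval hint equal to the unit interval]{NR26}. It states the following. Given an $L_1(P_X)$ $\eps$-cover $\mathcal C$ of $\Delta\calL\circ\calH$ and $O(\log(|\mathcal C|/\eps)/\eps^2)$ samples, one can learn a randomized predictor on a fixed grid of size $O(1/\eps)$ whose omniprediction error is $O(\eps)$ with probability $1-\eps$. By uniform convergence, a cover with $\log|\mathcal C|=O(p\log(1/\eps))$ can be built with probability $1-\eps$ from $\widetilde O(p/\eps^2)$ contexts, as in their Corollary~8.10. The combined learner has expected error $O(\eps)$. Take it as $\calA$ and rescale $\eps$.
\end{proof}

For finite classes one may take $p=\lceil\log_2(2|\calL||\calH|)\rceil$. For fixed $\delta$ the rate is optimal up to logarithms, since agnostic classification already needs $\Omega(p/\eps^2)$ samples. The first claim holds distribution by distribution, so it also covers learners that rely on distributional assumptions. If $\calA$ uses an optimization oracle, Algorithm 1 makes no oracle calls outside its runs of $\calA$.

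\subsection{Calibration forces arbitrariness}

In the next theorem, expectations include the randomness of training.

\begin{theorem}[The two-sided route is maximally arbitrary]\label{thm:calibration}
Let $\calX$ consist of $N$ ordered points $1,\dots,N$. Suppose that $\calA$ uses $n\le N/100$ samples and outputs deterministic predictors $h:\calX\to[0,1]$ such that, for every $P$ and every $j$,
\begin{equation}\label{eq:two-sided}
\bigl|\E[\one\{X\le j\}(Y-h(X))]\bigr|\le\eps,\qquad
\E[(2h(X)-1)(Y-h(X))]\le\eps .
\end{equation}
Then $\sup_P\Dis_P(\calA)\ge1/8-10\eps$. Conversely, any learner with $\E[(2h(X)-1)(Y-h(X))]\ge-\eps$ on $P$ has $\Dis_P\le1/8+\eps$.
\end{theorem}

\begin{proof}
Let $z=2h-1$ and $Z=2Y-1$, and let $\bar z_P(x)$ be the mean of $z(x)$ over training. Then
\begin{equation}\label{eq:variance}
\Dis_P(\calA)=\tfrac12\bigl(\E z(X)^2-\E\bar z_P(X)^2\bigr)
=\tfrac12\E\bigl[\bar z_P(X)Z-\bar z_P(X)^2\bigr]-\E[(2h(X)-1)(Y-h(X))].
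\end{equation}
The converse follows because $s-s^2\le1/4$ for all $s$.

For $f\in\{\pm1\}^N$ and a probability vector $q$, let $P(f,q)$ draw $X\sim q$ and set $Z=f_X$. Put $s_i(q)=f_i\,\bar z_{P(f,q)}(i)\in[-1,1]$. This is a polynomial in $q$.

\emph{Some labeling is never learned everywhere.} We claim that for some $f$, no $q$ has $s_i(q)\ge1/2$ for all $i$. For a multiset $S$ of $n$ examples, let $z_S$ be the learner's mean output on a random ordering of $S$. Each $\bar z_P$ is an average of the $z_S$. If the claim fails, then every $f$ has an $S$ with $\sum_if_iz_S(i)\ge N/2$. By Hoeffding's inequality, one $S$ serves at most a fraction $e^{-N/8}$ of all $f$. But the number of multisets is at most $\binom{2N+n}n\le(201e)^{N/100}<e^{N/8}$. This proves the claim. Fix such an $f$.

\emph{A fixed point equalizes the errors.} Let $B>1$, and for $t\in\prod_i[1,B^i]$ let $q=t/\sum_it_i$. By Brouwer's theorem, the map with coordinates
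\[
t_i\mapsto\clip_{[1,B^i]}\bigl(t_i+\tfrac12-s_i(q)\bigr)
\]
has a fixed point. At this point, $s_i\ge1/2$ if $t_i<B^i$, and $s_i\le1/2$ if $t_i>1$. By the choice of $f$, some $t_j$ equals $B^j$. Take the largest such $j$. Every other $i$ with $s_i\ne1/2$ has $t_i\le B^{j-1}$, so these indices have total probability at most $N/B$.

The indicator of $j$ is a difference of two thresholds. So \eqref{eq:two-sided} gives $q_j(1-s_j)\le4\eps$, and hence $q_j\le8\eps$. Thus $s_i-s_i^2=1/4$ outside a set of probability $8\eps+N/B$, and $s_i-s_i^2\ge-2$ everywhere. By \eqref{eq:variance},
\[
\Dis_{P(f,q)}(\calA)\ge\tfrac18-\tfrac98(8\eps+N/B)-\eps .
\]
Let $B\to\infty$.
\end{proof}

Since $2v-1=1-2\int_0^1\one\{v\le\theta\}\,d\theta$, threshold calibration implies the second condition in \eqref{eq:two-sided}, up to a factor of $3$. So the theorem applies to multicalibration, and to the OI-based omnipredictors of \citet{GHKRW23} and \citet{NR26} when run with small failure probability. It applies already to the zero-one loss with threshold benchmarks. For thresholds on $[0,1]$ we can take $N$ as large as we like, so no finite sample size makes those learners reproducible. Corollary~\ref{cor:omni} handles the same class with $\poly(1/\delta)\cdot\widetilde O(\eps^{-2})$ samples.

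\subsection{Polynomial overhead is necessary}

\begin{proposition}\label{prop:overhead}
There is a constant $c>0$ with the following property. For every multiple $n$ of $200$ there is an $n$-sample learner $\calA$ such that any $\delta$-reproducible learner whose expected squared loss is at most that of $\calA$ plus $1/400$, on every distribution, uses at least $cn/\delta$ samples.
\end{proposition}

The proof is a bias--variance argument, given in Appendix~\ref{app:overhead}. Together with Theorem~\ref{thm:main}, it places the best multiplicative overhead between $\delta^{-1}$ and $\delta^{-5}$.

\appendix

\section{Computing the anchor}\label{app:time}

We find a program within $\eta^2$ of $\inf\widehat\Phi_\ba$ in two stages.

\paragraph{Bounding the height.}
Follow a random path from the root of a program, choosing each component of a mixture with probability equal to its weight. The cost of the program is the expected number of steps on this path. Let $H=\lceil4\eta^{-4}\rceil$, and on every path replace the subprogram below the $H$th step by the leaf. The cost does not increase. Since corrections are $1$-Lipschitz, induction shows that the output changes at each context by at most the probability that the path has at least $H$ steps. For a cheap program, Markov's inequality bounds this by $\eta^{-2}/H\le\eta^2/4$. So restricting to height $H$ raises the infimum by at most $\eta^2/2$.

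\paragraph{Dynamic programming.}
The \emph{profile} of a program of height at most $H$ is
\[
\bigl(h^\ba_\pi(X_1),\dots,h^\ba_\pi(X_m),c(\pi)\bigr)\in[0,1]^m\times[0,H].
\]
In the sup norm on profiles, steps are $1$-Lipschitz and $\widehat\Phi_\ba$ is $3$-Lipschitz. Let $\zeta=\eta^2/(6H)$, and cover the profile space by $\exp(\poly(m))$ closed cubes of side $\zeta$.

For $j=0,\dots,H$ we build a list of programs of height at most $j$, such that every profile of height at most $j$ is within $j\zeta$ of a profile in the list. List $0$ contains only the leaf. Given list $j$, apply each of the at most $N$ distinct steps to each member, and add the leaf. Every profile of height at most $j+1$ is within $j\zeta$ of the convex hull of the resulting profiles. For each cube that meets this hull, put one mixture with a profile in that cube into list $j+1$.

By Carath\'eodory's theorem it suffices to try mixtures of $m+2$ programs. Each trial is a linear feasibility problem with $O(m)$ variables and constraints, which vertex enumeration solves in $\exp(\poly(m))$ operations. The best member of list $H$ is within $\eta^2/2+3H\zeta=\eta^2$ of the infimum. The lists together form a circuit of size $\exp(\poly(m))$, which evaluates this program at any new context.

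\section{Deferred proof of the overhead bound}\label{app:overhead}

\begin{proof}[Proof of Proposition~\ref{prop:overhead}]
Let $\calX$ have $N=n/200$ points. Let $\calA$ predict the empirical mean label at each observed point, and $1/2$ elsewhere. We consider only the uniform marginal, with mean vector $\mu$. The expected squared error of $\calA$ in estimating $\mu_i$ is at most $\E[1/(2(N_i+1))]\le N/(2n)=1/400$.

Consider a learner as in the statement, with $n'$ samples and output $h$. It has $\E\|h-\mu\|^2\le1/200$. Its mean output $\bar h_i(\mu)=\E h(i)$ is a polynomial in $\mu$ and satisfies $\|\bar h-\mu\|^2\le1/200$.

Draw $\mu$ uniformly from $[1/4,3/4]^N$. For a vector function $F$ of $\mu$, define the seminorm
\[
\|F\|_*^2=\frac1N\sum_i\E\Var(F_i\mid\mu_j,\ j\ne i).
\]
We have $\|\mu\|_*=48^{-1/2}$ and $\|\bar h-\mu\|_*\le200^{-1/2}$, so $\|\bar h\|_*\ge0.07$. The Poincar\'e inequality on an interval of length $1/2$ gives
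\[
\|\bar h\|_*^2\le\frac1N\sum_i\E(\partial\bar h_i/\partial\mu_i)^2.
\]
The Fisher information about $\mu_i$ in the sample is $n'/(N\mu_i(1-\mu_i))\le6n'/N$. By the Cram\'er--Rao inequality, $(\partial\bar h_i/\partial\mu_i)^2\le(6n'/N)\Var(h(i)\mid\mu)$. Reproducibility says that the average of these variances over $i$ is at most $\delta/2$. Hence $0.07^2\le3n'\delta/N$, which gives $n'\ge cn/\delta$.
\end{proof}

\end{document}
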